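# Scale-Free Minimax Regret in Parametric MDPs with Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known regret bounds for Markov decision processes (MDPs) with exponential family transitions require bounded features, a bounded parameter and two-sided control of the curvature of the log-partition function. We remove all of these requirements. For every exponential family with $d$ parameters, a fixed initial state and a finite action set $\mathcal A$, one algorithm has expected regret

$$O(Hd\sqrt T)+\tilde O\big(H^2d(d+\mathfrak s)\log|\mathcal A|\big)$$

over $T$ episodes of length $H$. The first term is minimax optimal up to a universal constant. In the second, $\tilde O$ hides only powers of $\log(TH)$, and $\mathfrak s$ is a star number that the algorithm need not know. We show that $\mathfrak s=O(d)$ for unbounded linear systems with unknown noise covariance, for log-concave families, and for tabular and factored MDPs with unknown supports. Lower bounds show that the second term must grow linearly in $\mathfrak s$ and nearly linearly in $H^2\log|\mathcal A|$. The proof rests on a confidence set that needs no regularization, and on an exploration potential that replaces the elliptical one.

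## 1 SCALE AND CURVATURE IN REINFORCEMENT LEARNING

We study episodic reinforcement learning (RL) in an MDP with state space $\mathcal S$, action space $\mathcal A$, horizon $H$ and known reward $R:\mathcal S\times\mathcal A\to[0,1]$. Writing $x=(s,a)$, the transitions are

$$P_\theta(ds'|x)=p_\theta(s'|x)\,m_x(ds'),\qquad p_\theta(s'|x)=\exp\big(\theta^\top\xi(x,s')-Z_x(\theta)\big).\tag{1}$$

The statistic $\xi$ and the base measures $m_x$ are known. The true parameter $\theta^\star$ lies in a known set $\Theta\subseteq\mathbb R^d$ on which every $Z_x$ is finite. We ask what regret is achievable when nothing more is assumed about (1).

**Exponential Families in MDPs** Chowdhury, Gopalan and Maillard (2021) introduced this model with $\xi_i=\psi(s')^\top A_i\varphi(s,a)$. Their Theorem 2 bounds the regret of Exp-UCRL over $T$ episodes by $\tilde O(\sqrt{\beta/\alpha}\,dH^2\sqrt T)$. It assumes that the covariance of $\psi$ has its eigenvalues in $[\alpha,\beta]$ with $\alpha>0$, and that the parameter and the features are bounded. They leave open the removal of the minimality condition $\alpha>0$. Under assumptions of the same kind, Li et al. (2022) obtain the same order by score matching, and Ouhamma et al. (2022) obtain $\tilde O(\sqrt{d^3H^3T})$ with tractable exploration.

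Wang et al. (2024) obtain the right dependence on $H$ for general model classes. Their leading term contains a Hellinger eluder dimension and a bracketing entropy. Without norm bounds, both can be infinite for a Gaussian family with $d=1$.

**Curvature, Scale and Logarithms** Curvature has been moved to lower-order terms for generalized linear bandits (Faury et al., 2020; Liu et al., 2024) and for multinomial logistic MDPs (Li et al., 2024; Boudart et al., 2026), under norm bounds. Such bounds are built into the usual tools: for $d>1$ there is no nontrivial scale-invariant self-normalized inequality (Chen et al., 2026). Leading terms without logarithmic factors were recently obtained for tabular MDPs (Zamir et al., 2026) and for linear bandits (arXiv:2612.23457).

**Learning Model and Regret** The agent plays $T$ episodes, where $T$ is known, and $N=TH$. Every episode starts from the same state $s_1$. The set $\mathcal A$ is finite, except in Corollary 1. Let $V^\pi_\theta$ be the expected return of a deterministic non-stationary policy $\pi$ under $P_\theta$, and fix an optimal policy $\pi_\theta$ for each $\theta$. If $\pi^t$ is played in episode $t$, the regret is

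$$\mathcal R(N)=\sum_{t=1}^T\big(V^{\pi_{\theta^\star}}_{\theta^\star}-V^{\pi^t}_{\theta^\star}\big).$$

Let $\sigma\le H/2$ be the supremum over policies of the standard deviation of the return under $\theta^\star$.

To play a mixture $\mu$ of policies means to draw a fresh policy from $\mu$ in each episode. We write $\mathbb P^\mu_\theta$ and $\mathbb E^\mu_\theta$ for the law of such an episode, and abbreviate the subscript $\theta^\star$ to $\star$. The letters $c,C$ denote positive universal constants that may change from line to line. All suprema and selections are assumed measurable.

**Outline and Contribution** Section 2 constructs confidence sets for arbitrary families (1). Section 3 presents the algorithm, its regret bound (Theorem 2) and the lower bounds (Theorem 3). To our knowledge, Theorem 2 is the first bound for (1) that involves no norm, even inside a logarithm, and the first whose leading term is optimal up to a constant. Section 4 treats examples, including the setting of Chowdhury et al. Section 5 proves Theorem 2, and the appendices prove Theorems 1 and 3.

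## 2 CONFIDENCE SETS FOR ARBITRARY EXPONENTIAL FAMILIES

For equivalent distributions $P,P'$ with $\ell=\log(dP'/dP)$, let $D=1-\mathbb E_Pe^{\ell/2}$ be the squared Hellinger distance. We use the standard facts that $\sqrt D$ is a metric, that $D$ is subadditive over products, and that

$$\mathbb E_P(e^{\ell/2}-1)^2=2D,\qquad \mathbb E_{P'}f\le2\,\mathbb E_Pf+4D\quad\text{for }0\le f\le1.\tag{2}$$

Write $D_x(\theta,\theta')$ for this distance between $P_\theta(\cdot|x)$ and $P_{\theta'}(\cdot|x)$.

**Definition 1** (Star number). *A star of size $k$ at level $t$ consists of $\theta_0,\dots,\theta_k\in\Theta$ and state-action pairs $x_1,\dots,x_k$ such that*

$$D_{x_i}(\theta_0,\theta_i)>t\ge\sum_{j\ne i}D_{x_j}(\theta_0,\theta_i)\qquad\text{for }i=1,\dots,k.$$

*The star number $\mathfrak s$ is the supremum of the sizes of stars at levels $t\ge1/N$.*

This is a Hellinger version of the star numbers of Hanneke and Yang (2015) and Foster et al. (2021). An eluder dimension restricts the sum to $j<i$, and therefore counts every new scale of the features. The star number does not.

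For a trajectory with pairs $x_j=(s_j,a_j)$, put $L_h(\theta)=\sum_{j\le h}\log p_\theta(s_{j+1}|x_j)$. For a nonempty $\mathcal C\subseteq\Theta$, put $w_{\mathcal C}(x)=\sup_{\theta,\theta'\in\mathcal C}D_x(\theta,\theta')$. With $\eta=1/100$, define the *exit time*

$$\zeta_{\mathcal C}=\min\Big\{h\le H:\ \sup_{\theta,\theta'\in\mathcal C}|L_h(\theta)-L_h(\theta')|>\eta\ \text{ or }\ \sum_{j\le h}w_{\mathcal C}(x_j)>1\Big\},$$

with $\min\emptyset=\infty$. Before the exit, all models in $\mathcal C$ give the trajectory the same likelihood up to a factor $e^\eta$. The *disagreement* of $\mathcal C$ under $\mu$ is

$$\operatorname{dis}(\mathcal C,\mu)=\mathbb P^\mu_\star(\zeta_{\mathcal C}\le H)+\mathbb E^\mu_\star\min\Big\{1,\sum_{h\le H}w_{\mathcal C}(x_h)\Big\}.$$

Shrinking $\mathcal C$ can only delay the exit and reduce the disagreement.

Fix $\delta\in(0,1/2]$. Set $\iota=\log(2N/\delta)$ and $r=C_1d\iota$, where $C_1$ is a large universal constant. Given $n$ episodes, define

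$$\Psi_i(\theta',\theta)=\tanh\bigg(\frac1{512}\sum_{h=1}^H\tanh\Big(\frac14\log\frac{p_{\theta'}(s^i_{h+1}|x^i_h)}{p_{\theta}(s^i_{h+1}|x^i_h)}\Big)\bigg),$$

$$\widehat{\mathcal C}=\Big\{\theta\in\Theta:\ \sup_{\theta'\in\Theta}\sum_{i=1}^n\Psi_i(\theta',\theta)\le r\Big\}.\tag{3}$$

The inner transform is that of $\rho$-estimation (Baraud et al., 2017), which Baraud and Chen (2020) applied to regression in one-parameter exponential families. The outer transform handles the dependence within an episode.

**Theorem 1** (Scale-free confidence sets). *Let $\widehat{\mathcal C}$ be built from $n\le T$ independent episodes of a mixture $\mu$. With probability at least $1-\delta/T$,*

$$\theta^\star\in\widehat{\mathcal C}\qquad\text{and}\qquad\operatorname{dis}(\widehat{\mathcal C},\mu)\le\rho_n:=\frac{Cd(d+\mathfrak s)\iota^3}{n}.$$

The proof is in Appendix A. Its main device is to compare each observed next state with an independent copy. The log-partition function cancels in this comparison, leaving a statistic that is linear in $\theta$.

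## 3 REGRET MINIMIZATION WITHOUT SCALE OR CURVATURE

### 3.1 Exponential Family Elimination Algorithm

The algorithm maintains a set $\mathcal C$ of plausible parameters and a set $\Pi$ of policies. It alternates between two kinds of steps. *Covering* makes exits rare under every policy in $\Pi$. *Refining* then estimates the parameter from the transitions that precede the exit. In each step, $\theta_0$ is an arbitrary element of the current $\mathcal C$, and $\zeta=\zeta_{\mathcal C}$.

**Covering Step** A prefix $\tau=(x_1,\dots,x_h)$ has length $|\tau|=h\le H$. It is *live* if $\zeta\ge h$, which is determined by $\tau$. We write $\tau_h$ for the length-$h$ prefix of a trajectory. Define

$$l_\theta(\tau)=e^{L_{h-1}(\theta)},\qquad g_\theta(\tau)=\mathbb P_\theta(\zeta=h\mid\tau),\qquad g(\tau)=\sup_{\theta\in\mathcal C}g_\theta(\tau).$$

Both $g_\theta$ and $g$ vanish on prefixes that are not live. Let $1_\pi(\tau)$ indicate that the actions in $\tau$ agree with $\pi$. Integrals over prefixes sum over lengths and actions, and integrate states against the base measures. For a finitely supported distribution $\omega$ on $\mathcal C\times\Pi$, put

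$$p_\omega=\sum_{\theta,\pi}\omega(\theta,\pi)\,1_\pi\, l_\theta\, g_\theta,\qquad \widehat F(\omega)=\int p_\omega^{1-\gamma}\big(\lambda^{|\tau|}l_{\theta_0}g\big)^\gamma,$$

where $\lambda=1/(200|\mathcal A|)$ and $1/\gamma=H\log(1/\lambda)+\log(2T)$. Thus $p_\omega$ is the density of the prefix at which the exit occurs. The objective $\widehat F$ favors exits that are both likely and spread out.

The step chooses $\omega$ with $\widehat F(\omega)\ge e^{-\eta\gamma}\sup\widehat F$, and plays the policy marginal of $\omega$ for $n$ episodes. It builds (3) from these episodes and replaces $\mathcal C$ by $\mathcal C\cap\widehat{\mathcal C}$, unless the intersection is empty.

**Refining Step** Let $\zeta^\circ$ be the first $h$ such that $h=\zeta$ or $g_{\theta_0}(\tau_h)>1/2$, with $\zeta^\circ=\infty$ if there is none. At a live prefix $\tau_h$, let $G_h$ be the set of next states for which $\zeta>h$. With sums restricted to $h\le H$, define

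$$\widetilde L(\theta)=\sum_{h<\zeta^\circ}\log\frac{p_\theta(s_{h+1}|x_h)}{P_\theta(G_h|x_h)},\qquad \|u\|^2_{I_\mu}=\mathbb E^\mu_{\theta_0}\sum_{h<\zeta^\circ}\operatorname{Var}_{s'\sim P_{\theta_0}(\cdot|x_h,G_h)}\big(u^\top\xi(x_h,s')\big).$$

We regard $I_\mu$ as a quadratic form on the span of $\mathcal C-\theta_0$. These forms are uniformly bounded, because for $u\in\mathcal C-\theta_0$ the function $u^\top\xi$ varies by at most $4\eta$ on $G_h$.

The step chooses a finite mixture $\mu$ on $\Pi$ such that

$$I_\pi\preceq2d\,I_\mu\quad\text{for all }\pi\in\Pi.\tag{4}$$

Such a mixture exists by the argument of Kiefer and Wolfowitz (1960). Factor out the common kernel, and let $\bar I$ maximize $\log\det$ over the closed convex hull of the $I_\pi$. First-order optimality gives $\operatorname{tr}(\bar I^{-1}I_\pi)\le d$, and some finite mixture has $I_\mu\succeq\bar I/2$.

The step plays $\mu$ for $n$ episodes. Let $\mathcal N$ be a maximal subset of $\mathcal C$ whose points are more than $\sqrt{d/n}$ apart in $\|\cdot\|_{I_\mu}$. This set is finite and is fixed before the episodes are played. Let $\hat\theta$ maximize $\sum_i\widetilde L^i(\theta)$ over $\mathcal N$. At confidence level $\delta'$, and with a large universal constant $C_2$, the step replaces $\mathcal C$ by

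$$\big\{\theta\in\mathcal C:\ n\|\theta-\hat\theta\|^2_{I_\mu}\le C_2\big(d+\log(1/\delta')\big)\big\}.\tag{5}$$

> **Algorithm 1** Exponential Family Elimination (Exp-ELIM)
>
> **Input:** model (1), number of episodes $T$, confidence level $\delta$.
>
> Set $\mathcal C=\Theta$ and $J=\lceil3\gamma^{-1}\log(2T)\rceil$.
>
> **For** phases $k=1,2,\dots$, stopping as soon as $T$ episodes have been played:
>
> 1. Fix $\Pi=\{\pi_\theta:\theta\in\mathcal C\}$ for the whole phase.
> 2. Run $J$ covering steps of $2^{k-1}$ episodes each.
> 3. Run one refining step of $T_k=J2^{k-1}$ episodes at level $\delta_k=\delta T_k/T$.

The exit time adapts the known states of Kearns and Singh (2002). Concave exploration objectives appear in Hazan et al. (2019) and Amortila et al. (2024), and repeated sampling from the unresolved region appears in Kane et al. (2017). Estimation over a net goes back to Le Cam (1973). Confidence levels proportional to the phase length follow Audibert and Bubeck (2009); see arXiv:2612.23457 for phase-calibrated elimination in linear bandits.

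**Theorem 2** (Regret bound for Exp-ELIM). *For every model (1) with a finite action set, every $\theta^\star\in\Theta$ and every $\delta\in(0,1/2]$, with probability at least $1-\delta$,*

$$\mathcal R(N)\le C\sigma\sqrt{d\big(d+\log(1/\delta)\big)T}+CH^2d(d+\mathfrak s)\log(2|\mathcal A|)\log^6(2N/\delta).$$

*The same bound holds for $\mathbb E[\mathcal R(N)]$. In particular, with $\delta=1/2$ the leading term of the expected regret is at most $C\sigma d\sqrt T\le Cd\sqrt{HN}$.*

**Remark 1.** *The family need not be minimal, $\Theta$ need not be convex or bounded, and $\xi$ need not have any moments. The algorithm uses neither $\mathfrak s$ nor $\sigma$.*

**Remark 2.** *Chowdhury et al. also fix the initial state, but their proof does not use this. Ours does, and Theorem 3(iv) shows that any scale-free bound must.*

**On the Dependency on $H$** The leading term of Exp-UCRL is $\tilde O(\sqrt{\beta/\alpha}\,d\sqrt{H^3N})$. Theorem 2 removes a factor $H$, the condition number and all logarithms. The additive term corresponds to about $H\log|\mathcal A|$ wasted episodes when $d$ and $\mathfrak s$ are constant. By Theorem 3(ii), this is the price of having no norm bounds.

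**On the Dependency on $d$** Linear growth in $d$ is optimal for model (1) as a whole, by Theorem 3(i). Methods built for special subclasses can do better in the dimension. Examples are tabular MDPs (Zamir et al., 2026), logistic models with separate parameters at each step (Boudart et al., 2026), and norm-bounded Gaussian systems (Kakade et al., 2020).

**Complexity of Planning** Our result is statistical. Like Exp-UCRL, the algorithm optimizes jointly over policies and parameters, and we do not claim that it can be run efficiently.

### 3.2 Lower Bounds

**Theorem 3** (Lower bounds). *In each setting below there is a model (1) in which every algorithm has the stated regret for some $\theta^\star$.*

*(i) For $H\ge2$ and $T\ge d^2$, with Gaussian transitions and $\mathfrak s\le2d$: $\ \mathbb E[\mathcal R(N)]\ge Hd\sqrt T/24$.*

*(ii) For $H\ge2$ and $|\mathcal A|\ge2$, with $d=2$, $\mathfrak s\le C$ and $\Lambda=H\log(2|\mathcal A|)$: $\ \mathbb E[\mathcal R(N)]\ge cH\min\{T,\Lambda/\log\Lambda\}$.*

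*(iii) For $H\ge3$ and any star of size $k\ge C$ at level $t$ in any family, with at most $k$ actions and no parameter-dependent transitions other than those of the star: for some $T\le k/t$, we have $\sigma\sqrt T\le H\sqrt k$ and $\mathbb E[\mathcal R(N)]\ge cHk$.*

*(iv) For $H\ge2$, with $d=1$, two actions and $\mathfrak s\le2$, if the initial state may vary along a known sequence: $\ \mathbb E[\mathcal R(N)]\ge cHT$.*

The proof is in Appendix B. In (iii), the leading term of Theorem 2 is $O(Hd\sqrt k)$. So in every family with a star of size $k\gg d^2$, an additive term of order $Hk$ is unavoidable.

## 4 EXAMPLES OF FAMILIES WITH SMALL STAR NUMBER

We use one fact from linear algebra.

**Lemma 1.** *Let $Q_1,\dots,Q_k$ be positive semidefinite $d\times d$ matrices and let $\kappa>0$. At most $(1+\kappa)d$ indices $i$ admit a vector $u$ with $\kappa\,u^\top Q_iu>\sum_{j\ne i}u^\top Q_ju$.*

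*Proof.* Let $V=\sum_jQ_j$. Each such index has $\operatorname{tr}(V^+Q_i)>1/(1+\kappa)$, and these traces sum to at most $d$. ∎

Let $\bar D_x=-\log(1-D_x)$. Since $\sum_jD_{x_j}\ge1-\prod_j(1-D_{x_j})$, every star satisfies

$$\bar D_{x_i}(\theta_0,\theta_i)>\sum_{j\ne i}\bar D_{x_j}(\theta_0,\theta_i).\tag{6}$$

Moreover, with $f(y)=Z_x(\theta_0+yu)$,

$$\bar D_x(\theta_0,\theta_0+u)=\frac{f(0)+f(1)}2-f(1/2)=\frac12\int_0^1\min\{y,1-y\}f''(y)\,dy.\tag{7}$$

### 4.1 Bilinear families with bounded curvature

In the notation of Chowdhury et al., their assumptions give $\alpha G_x\preceq\nabla^2Z_x\preceq\beta G_x$, $G_x\preceq B_{\varphi,\mathbb A}\mathbb A$ and $\|\theta^\star\|_{\mathbb A}\le B_{\mathbb A}$, for known matrices $G_x$ and $\mathbb A$.

**Corollary 1** (Bounded curvature regret). *The first assumption alone gives $\mathfrak s\le(1+\beta/\alpha)d$, and hence*

$$\mathbb E[\mathcal R(N)]\le C\sigma d\sqrt T+C(\beta/\alpha)\,d^2H^2\log(2|\mathcal A|)\log^6(4N).$$

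*Under all three assumptions, the same bound is achievable for an arbitrary action set, with $d\log\big(2N+2NB_{\mathbb A}\sqrt{\beta B_{\varphi,\mathbb A}}\big)$ in place of $\log(2|\mathcal A|)$.*

*Proof.* By (7), $\bar D_x$ lies between $\frac\alpha8u^\top G_xu$ and $\frac\beta8u^\top G_xu$. Now apply (6), Lemma 1 and Theorem 2.

For the second claim, take a $\|\cdot\|_{\mathbb A}$-net of the parameter ball with radius $\epsilon=1/(T\sqrt{H\beta B_{\varphi,\mathbb A}})$ and at most $(1+2B_{\mathbb A}/\epsilon)^d$ points. Parameters within distance $\epsilon$ give trajectory laws with KL divergence at most $1/(2T^2)$. By Pinsker's inequality, the optimal policy of the net point nearest to $\theta^\star$ loses at most $H/T$ per episode. Run Exp-ELIM with one action for each pair of a net point $\theta$ and a step $h$, meaning "act as $\pi_\theta$ does at step $h$". ∎

### 4.2 Linear systems and log-concave families

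**Lemma 2.** *Let $\Theta$ be open and convex, and let $M\ge1$. Suppose that under each $P_\theta(\cdot|x)$, every nonconstant statistic $u^\top\xi$ has skewness at most $M$ in absolute value. Then $\mathfrak s\le576M^2d$.*

*Proof.* The hypothesis is the self-concordance inequality $|f'''|\le M(f'')^{3/2}$ (Nesterov and Nemirovskii, 1994). Let $a^2=f''(0)=u^\top\nabla^2Z_x(\theta_0)u$. If $a=0$ then $D_x=0$. Otherwise $(f'')^{-1/2}$ is $M/2$-Lipschitz. So $f''(y)\ge4a^2/9$ for $y\le\min\{1,1/(Ma)\}$, and $f''\le4a^2$ on $[0,1]$ if $a\le1/M$. Writing $q_x(u)=\min\{1,M^2a^2\}$, (7) gives

$$q_x(u)/(72M^2)\le D_x(\theta_0,\theta_0+u)\le q_x(u).$$

Take a star of size $k$ at level $t$, with $u_i=\theta_i-\theta_0$. Select each index independently with probability $1/(144M^2)$. By Markov's inequality, a selected $i$ has probability at least $1/2$ of satisfying $\sum_jq_{x_j}(u_i)\le t<q_{x_i}(u_i)$, where $j$ ranges over the other selected indices. As $t<1$, no term of this sum is truncated. Lemma 1 allows at most $2d$ such indices, so $k/(288M^2)\le2d$. ∎

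A log-concave variable has skewness at most $2$ in absolute value (Bubeck and Eldan, 2015). So $\mathfrak s\le Cd$ whenever the laws of $\xi$ are log-concave.

Next consider $s'=Ws+W'a+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\Sigma)$, $s\in\mathbb R^{m_1}$ and $a\in\mathcal A\subset\mathbb R^{m_2}$. Let $W$, $W'$ and $\Sigma\succ0$ all be unknown. This is a model (1) with $\theta=(\Sigma^{-1}W,\Sigma^{-1}W',\Sigma^{-1})$ in an open convex set, and $d\le2m_1(m_1+m_2)$. Each centered statistic has the form $\sum_i\big(a_i(z_i^2-1)+b_iz_i\big)$ with independent standard normal $z_i$. Its variance is $\sum_i(2a_i^2+b_i^2)$ and its third moment is $\sum_i(8a_i^3+6a_ib_i^2)$, so Lemma 2 applies with $M=5$.

**Corollary 2** (Linear system regret). *For all $W$, $W'$ and $\Sigma\succ0$, with no bound on the states and no stability assumption,*

$$\mathbb E[\mathcal R(N)]\le C\sigma d\sqrt T+Cd^2H^2\log(2|\mathcal A|)\log^6(4N).$$

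### 4.3 Factored and tabular MDPs

Suppose the coordinates of a finite next state are drawn independently, and coordinate $i$ depends on a parent configuration in a finite set $\mathcal X(\mathrm{par}_i)$. Use the softmax parametrization with $\Theta=\mathbb R^d$, where $d=\sum_i|\mathcal S_i||\mathcal X(\mathrm{par}_i)|$. A tabular MDP is the case of one coordinate. Here $\alpha=0$ and the skewness is unbounded, so neither argument above applies.

However, $\bar D_x$ is a sum of nonnegative terms, one for each coordinate and its parent configuration. By (6), each point of a star must use a configuration that no other point uses. Hence $\mathfrak s\le\sum_i|\mathcal X(\mathrm{par}_i)|\le d$.

**Corollary 3** (Unknown supports). *The bound of Corollary 2 holds for every factored or tabular MDP, including those with zero transition probabilities at unknown places.*

*Proof.* For positive probabilities this is Theorem 2. For a fixed algorithm on a finite MDP, both $\sigma$ and the expected regret are continuous in the transition probabilities. So the bound extends to the boundary. ∎

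Together with Theorem 2, this answers the question about minimality in Remarks 2 and 5 of Chowdhury et al.

## 5 PROOF: THEOREM 2

Steps 1 to 4 analyze one completed phase $k$ that starts with $\theta^\star\in\mathcal C$.

**Step 1: An Exploration Potential** For the current set $\mathcal C\ni\theta^\star$, define

$$\nu=\lambda^{|\tau|}\,l_\star\,(g+\eta g_\star),\qquad F(\omega)=\int p_\omega^{1-\gamma}\nu^\gamma,\qquad\Phi=\sup_\omega F(\omega).$$

We have $\int p_\omega\le1$ and $\int\nu\le(1+\eta)\sum_{h\ge1}200^{-h}\le\eta$, so $\Phi\le1$ by Hölder's inequality.

On live prefixes, $l_\theta/l_\star\in[e^{-\eta},e^\eta]$ for all $\theta\in\mathcal C$. This has two consequences. First, $p_\omega\le e^\eta\lambda^{-H}\nu\le e^{1/\gamma}\nu$, so $\int p_\omega\le eF(\omega)$. Therefore

$$\rho:=\sup_{\theta\in\mathcal C,\,\pi\in\Pi}\mathbb P^\pi_\theta(\zeta\le H)\le e\,\Phi.\tag{8}$$

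Second, the ratio of $\nu$ to $\lambda^{|\tau|}l_{\theta_0}g$ lies in $[e^{-\eta},e^{2\eta}]$. So the distribution $\omega$ chosen by a covering step satisfies

$$F(\omega)\ge e^{-4\eta\gamma}\Phi\ge(1-\gamma/25)\,\Phi.\tag{9}$$

**Step 2: Each Covering Step Contracts the Potential** Let the step use $\omega$, with policy marginal $\mu$, for $n$ episodes, and assume the event of Theorem 1. Primes denote quantities defined from the new set $\mathcal C'\ni\theta^\star$. Then $\zeta'\ge\zeta$, and $g'\le g$ on prefixes that are live for $\mathcal C$. Split these prefixes into

$$E_1=\{g'\le g/2\},\qquad E_2=\{g'>g/2\},$$

and split $F=F_1+F_2$ accordingly.

*The part $E_2$ is small.* By (2), $g'\le2g'_\star+4w_{\mathcal C'}$ on prefixes that are live for $\mathcal C'$. The expected sum of $g'_\star$ along a trajectory is $\mathbb P^\mu_\star(\zeta'\le H)$. The sum of $w_{\mathcal C'}$ up to and including time $\zeta'$ is at most $2$. Therefore

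$$\int_{E_2}p_\omega\le2e^\eta\,\mathbb E^\mu_\star\sum_hg'(\tau_h)\le17\operatorname{dis}(\mathcal C',\mu)\le17\rho_n.$$

We may assume $\rho_n\ge1/T$, and we have $T^\gamma\le e$. Hölder's inequality then gives

$$F_2(\omega)\le(17\rho_n)^{1-\gamma}\le17e\rho_n.\tag{10}$$

*Comparing the two potentials.* Map each prefix that is live for $\mathcal C'$ to its longest initial segment that is live for $\mathcal C$. If the new exit occurs at a prefix, then the old exit occurs at its image. So for any $\omega'$ on $\mathcal C'\times\Pi$, the image of the measure $p'_{\omega'}$ has density at most $p_{\omega'}$.

Now consider the image of $\nu'$ at a prefix $\tau$ of length $h$. One contribution comes from $\tau$ itself. The others come from extensions on which $\zeta=h<\zeta'$, an event of conditional probability $g_\star-g'_\star$ under $\theta^\star$. Each further step multiplies the mass by at most $\lambda|\mathcal A|=1/200$. So the image has density at most

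$$\lambda^hl_\star\Big[g'+\eta g'_\star+(g_\star-g'_\star)(1+\eta)\sum_{j\ge1}200^{-j}\Big]\le\lambda^hl_\star\,[g'+\eta g_\star].$$

This is at most $\nu$ everywhere, and at most $\frac23\nu$ on $E_1$. By Hölder's inequality on each fiber of the map, passing to images can only increase $\int p^{1-\gamma}\nu^\gamma$. Hence

$$F'(\omega')\le(2/3)^\gamma F_1(\omega')+F_2(\omega').\tag{11}$$

*Using the near-optimality of $\omega$.* For $a,b\ge0$ with $a+b=2$, Hölder's inequality gives

$$a^\gamma y^{1-\gamma}+b^\gamma z^{1-\gamma}\le2\Big(\frac{y+z}2\Big)^{1-\gamma}.$$

Apply this to $y=p_\omega$ and $z=p_{\omega'}$, with $(a,b)=(1,1)$ on $E_1$ and $(a,b)=(\frac12,\frac32)$ on $E_2$. Using (11) and $1-2^{-\gamma}\le\gamma$, we get

$$2\Phi\ge2F\Big(\frac{\omega+\omega'}2\Big)\ge F(\omega)-\gamma F_2(\omega)+(3/2)^\gamma F'(\omega').$$

Take the supremum over $\omega'$ and insert (9) and (10). Since $\log\frac32-\frac1{25}>\frac13$,

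$$\Phi'\le e^{-\gamma/3}\,\Phi+17e\gamma\rho_n.$$

After $J$ steps, $\Phi\le1/(2T)+C\rho_n$. These steps fail with total probability at most $J\delta/T\le\delta_k$. If none fails, (8) with $n=T_k/J$ shows that the refining step starts with

$$\rho\le CJd(d+\mathfrak s)\iota^3/T_k.\tag{12}$$

**Step 3: Estimation Without Logarithms** Now let $\mathcal C$ and $\mu$ be those of the refining step, and let $n=T_k$. Fix $\theta\in\mathcal C$ and put $u=\theta-\theta^\star$. For $h<\zeta^\circ$, let $\ell_h=\log(p_\theta/p_\star)(s_{h+1}|x_h)$, let $\tilde\ell_h$ be the $h$-th term of $\tilde\ell:=\widetilde L(\theta)-\widetilde L(\theta^\star)$, and let $a_h^2$ be the $h$-th variance in the definition of $\|u\|_{I_\mu}^2$. Put $q=\sum_{h<\zeta^\circ}a_h^2$.

On $G_h$ we have $|\ell_h|\le2\eta$ and $|\tilde\ell_h|\le4\eta$, and the same holds for any two models in $\mathcal C$. Since $P_{\theta_0}(G_h|x_h)\ge1/2$, (2) gives

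$$a_h^2\le3\,\mathbb E_\star[\ell_h^2\,1_{G_h}\mid\tau_h]\le30\,w_{\mathcal C}(x_h).$$

So $q\le30$. The $h$-th term of $q$ vanishes unless $\zeta>h$, so a change of measure gives, for every policy or mixture $\pi$,

$$e^{-\eta}\|u\|_{I_\pi}^2\le\mathbb E^\pi_\star q\le e^\eta\|u\|^2_{I_\pi}.\tag{13}$$

Let $K(y)=\log\mathbb E_\star[e^{y\tilde\ell_h}\mid\tau_h,G_h]$, so that $K(0)=K(1)=0$. For $|y|\le1$, $K''(y)$ is the variance of $u^\top\xi$ under a law whose density relative to $P_{\theta_0}(\cdot|x_h,G_h)$ lies in $[e^{-12\eta},e^{12\eta}]$. Thus $a_h^2/2\le K''\le2a_h^2$, and

$$K(1/2)\le-a_h^2/16,\qquad K(-1)\le2a_h^2,\qquad|K'(0)|\le a_h^2,\qquad K''(0)\le2a_h^2.\tag{14}$$

At each step, first reveal whether the exit occurs, and then reveal the next state. Iterating (14) gives $\mathbb E_\star e^{\tilde\ell/2+q/16}\le1$ and $\mathbb E_\star e^{-\tilde\ell-2q}\le1$. By the Cauchy–Schwarz inequality, the bound $q\le30$ and (13),

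$$\mathbb E^\mu_\star e^{\tilde\ell/4}\le\big(\mathbb E^\mu_\star e^{-q/16}\big)^{1/2}\le e^{-c\|u\|^2_{I_\mu}},\qquad\mathbb E^\mu_\star e^{-\tilde\ell/2}\le\big(\mathbb E^\mu_\star e^{2q}\big)^{1/2}\le e^{C\|u\|^2_{I_\mu}}.$$

Let $S(\theta)$ be the sum of $\tilde\ell$ over the $n$ episodes. By a volume argument, at most $(2j+1)^d$ points of $\mathcal N$ lie within distance $j\sqrt{d/n}$ of $\theta^\star$. Hence

$$\mathbb E\sum_{\theta\in\mathcal N}\exp\Big(\frac{S(\theta)}4+\frac{cn}2\|\theta-\theta^\star\|_{I_\mu}^2\Big)\le\sum_{j\ge0}\big((2j+3)e^{-cj^2/2}\big)^d\le C^d.$$

By maximality, some $\theta_1\in\mathcal N$ lies within distance $\sqrt{d/n}$ of $\theta^\star$, and it satisfies $\mathbb Ee^{-S(\theta_1)/2}\le e^{Cd}$. Apply Markov's inequality to both bounds, and use $S(\hat\theta)\ge S(\theta_1)$. With probability at least $1-\delta_k$,

$$n\|\hat\theta-\theta^\star\|^2_{I_\mu}\le C_2\big(d+\log(1/\delta_k)\big).$$

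This fixes $C_2$. On this event $\theta^\star$ survives (5), and by (4) every surviving $\theta$ satisfies

$$\|\theta-\theta^\star\|^2_{I_\pi}\le Cd\big(d+\log(1/\delta_k)\big)/T_k\qquad\text{for all }\pi\in\Pi.\tag{15}$$

**Step 4: From Parameters to Values** Keep the notation of Step 3 and fix $\pi\in\Pi$. For any $\theta',\theta''\in\mathcal C$, a change of measure on live prefixes gives

$$\mathbb E^\pi_{\theta'}\sum_hg_{\theta''}(\tau_h)\le e^\eta\rho.\tag{16}$$

Taking $\theta''=\theta_0$ shows that $\mathbb P^\pi_{\theta'}(\zeta^\circ\le H)\le\rho+2e^\eta\rho\le4\rho$.

Let $Y$ be the return, $f=(Y-V^\pi_\star)1\{\zeta^\circ=\infty\}$ and $\ell=L_H(\theta)-L_H(\theta^\star)$. Then

$$|V_\theta^\pi-V_\star^\pi|\le\big|\mathbb E^\pi_\star[(e^\ell-1)f]\big|+8H\rho.$$

On $\{\zeta^\circ=\infty\}$ we have $|\ell|\le\eta$, so $|e^\ell-1|\le2|\ell|$. On this event $P_\theta(G_h|x_h)$ and $P_\star(G_h|x_h)$ are both at least $1/3$, so

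$$|\ell-\tilde\ell|\le3\sum_h(g_\theta+g_\star)(\tau_h).$$

By (16), the right side has mean at most $7\rho$. Splitting $\tilde\ell$ into a martingale and a drift, (14) gives $\mathbb E^\pi_\star\tilde\ell^2\le4\mathbb E^\pi_\star q+2\mathbb E^\pi_\star q^2\le C\|u\|^2_{I_\pi}$. Since $|f|\le H$ and $\mathbb E^\pi_\star f^2\le\sigma^2$, we conclude that

$$|V^\pi_\theta-V^\pi_\star|\le C\sigma\|\theta-\theta^\star\|_{I_\pi}+CH\rho.\tag{17}$$

The exit probability enters (17) linearly. This is why $\mathfrak s$ stays out of the leading term.

For a surviving $\theta$, apply (17) to $\pi_\theta$ and to $\pi_{\theta^\star}$, which both lie in $\Pi$. By the optimality of $\pi_\theta$ under $\theta$, together with (12) and (15), every policy of phase $k+1$ loses at most

$$\Delta_k=C\sigma\sqrt{\frac{d\big(d+\log(1/\delta_k)\big)}{T_k}}+\frac{CHJd(d+\mathfrak s)\iota^3}{T_k}$$

per episode.

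**Final Step** Put $\Delta_0=H$. The completed phases satisfy $\sum_k2T_k\le T$. So they all succeed with probability at least $1-\sum_k2\delta_k\ge1-\delta$. In that case,

$$\mathcal R(N)\le2JH+\sum_{k\text{ completed}}4T_k\Delta_k.\tag{18}$$

The $T_k$ grow geometrically and are at most $T$, and $\log(1/\delta_k)=\log(1/\delta)+\log(T/T_k)$. So the first terms of the $\Delta_k$ contribute at most $C\sigma\sqrt{d(d+\log(1/\delta))T}$. There are at most $C\iota$ phases, and $J\le CH\log(2|\mathcal A|)\iota^2$. This proves the high-probability bound.

For the expectation, suppose that the first failure occurs in phase $k$. The sets $\mathcal C$ remain nonempty and nested, so every later policy still loses at most $\Delta_{k-1}$. Failures therefore add at most $\sum_k2\delta_kT\Delta_{k-1}\le\sum_kT_k\Delta_{k-1}$ to the expected regret. This is at most the right side of (18). ∎

## 6 CONCLUDING REMARKS

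With a fixed initial state and finitely many actions, the leading term $Hd\sqrt T$ follows from the exponential form of the transitions alone. The remaining structure of the family enters only through the star number, in an additive term, and norm bounds are not needed at all.

Two questions remain. Our lower bounds treat $\mathfrak s$ and $H\log|\mathcal A|$ separately, so we do not know whether their product, or the extra factor $d$, is necessary in the additive term. We also do not know whether the same guarantee is possible with polynomially many calls to a planner for a single MDP.

## A PROOF OF THEOREM 1

We need two lemmas. The first is an offset symmetrization bound in the style of Liang et al. (2015).

**Lemma 3.** *Let $X_1,\dots,X_n$ be i.i.d., and let $\mathcal F$ be a class of $[-1,1]$-valued functions. Suppose that on any $2n$ points, $\mathcal F$ has a $(1/n)$-cover in sup norm of size at most $\mathcal M$. With probability at least $1-\delta'$, every $f\in\mathcal F$ satisfies*

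$$\sum_i\big(f+f^2/8\big)(X_i)\le n\,\mathbb E\big(f+f^2/2\big)+4+20\log(\mathcal M/\delta').$$

*Proof.* For $y,y'\in[-1,1]$, let $z=(y+y^2/8-y'-y'^2/2)/20$, and let $z'$ be the same expression with $y$ and $y'$ exchanged. Then

$$z+z'=-\tfrac3{160}(y^2+y'^2),\qquad z^2+z'^2\le\tfrac2{400}\big(\tfrac{81}{64}+\tfrac94\big)(y^2+y'^2)\le\tfrac3{160}(y^2+y'^2).$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $(e^z+e^{z'})/2\le1$.

Let $\Xi=\sup_f\big[\sum_i(f+f^2/8)(X_i)-n\mathbb E(f+f^2/2)\big]$. By Jensen's inequality, replacing the expectation in $\Xi$ by a sum over an independent sample $(X_i')$ can only increase $\mathbb Ee^{\Xi/20}$. Condition on the unordered pairs $\{X_i,X_i'\}$. Passing to the cover changes the supremum by at most $4$. Summing over the cover and averaging over the order within each pair gives $\mathbb Ee^{(\Xi-4)/20}\le\mathcal M$. Markov's inequality finishes the proof. ∎

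**Lemma 4.** *Let $X$ be a random vector in $\mathbb R^d$ with $\mathbb E\min\{1,(u^\top X)^2\}\le\epsilon$ for all $u$ in a fixed set $U$, where $\epsilon>0$. For $t\in(0,1]$,*

$$\mathbb P\Big(\sup_{u\in U}(u^\top X)^2>t\Big)\le8d\epsilon/t.$$

*Proof.* Take $k=\lfloor t/(2\epsilon)\rfloor$ independent copies $X_i$ of $X$. Given $X$ and a vector $u\in U$ with $(u^\top X)^2>t$, Markov's inequality shows that $\sum_i(u^\top X_i)^2<t$ with probability at least $1/2$. In that case $X$ outweighs all the other vectors together in the direction $u$. By Lemma 1 and exchangeability, such a direction exists with probability at most $2d/(k+1)\le4d\epsilon/t$. ∎

**Step 1: Removing the Log-Partition Function** Fix $x$ and $\theta\in\Theta$. Put $u=\theta-\theta^\star$, $D=D_x(\theta^\star,\theta)$ and $\ell=\log(p_\theta/p_\star)(\cdot|x)$. Let $s',s''$ be independent draws from $P_\star(\cdot|x)$, and let $z=\xi(x,s')-\xi(x,s'')$. Then $u^\top z=\ell(s')-\ell(s'')$. Define

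$$b=b(s')=\mathbb E\big[\tanh(u^\top z/4)\mid s'\big],\qquad v=\mathbb E\tanh^2(u^\top z/4).$$

By antisymmetry, $\mathbb Eb=0$ and $\mathbb E\big(\tanh(u^\top z/4)-b(s')+b(s'')\big)^2=v-2\mathbb Eb^2$. So $\mathbb Eb^2\le v/2$. Since $|\tanh|$ is subadditive and $|\tanh(\ell/4)|\le|e^{\ell/2}-1|$, (2) gives $v\le8D$.

With $y=e^{\ell(s')/2}$ and $y''=e^{\ell(s'')/2}$, we have $\tanh(u^\top z/4)=(y-y'')/(y+y'')$. This is convex in $y''$, and $\mathbb Ey''=1-D$. Jensen's inequality therefore gives $y\le(1-D)(1+b)/(1-b)$. Hence

$$\tanh\frac{\ell(s')}4=\frac{y-1}{y+1}\le b-\frac{D(1-b^2)}{2-D(1+b)}\le b-\frac{D(1-b^2)}2.$$

Now $D\ge v/16+D/32$, while $v(1-b^2)\ge v-b^2$ and $D(1-b^2)\ge D-b^2$. So

$$\tanh\frac{\ell(s')}4\le\Gamma-\frac D{64},\qquad\text{where }\ \Gamma=b-\frac{2v-3b^2}{64}.\tag{19}$$

We have $|\Gamma|\le2$, $\mathbb E\Gamma\le-v/128$ and $\mathbb E\Gamma^2\le2v$. Thus $\mathbb Ee^{\Gamma/256}\le1$.

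**Step 2: Uniform Deviations** For an episode, let $b_h,v_h,\Gamma_h$ be these quantities at step $h$. Put

$$f_u=\tanh\Big(\frac1{512}\sum_h\Gamma_h\Big),\qquad\bar v_u=\min\Big\{1,\sum_hv_h\Big\},\qquad W(\theta)=\min\Big\{1,\sum_hD_{x_h}(\theta^\star,\theta)\Big\}.$$

If $f=\tanh a$, then $f+f^2/2\le f/(1-f)=(e^{2a}-1)/2$. So Step 1 gives $\mathbb E(f_u+f_u^2/2)\le0$. Also $\tanh(a-t)\le f-\frac t4(1-f^2)$ for $t\in[0,1]$, by the subtraction formula. With $t=2^{-15}W(\theta)$, (19) gives

$$\Psi(\theta,\theta^\star)\le f_u+f_u^2/8-2^{-17}W(\theta).\tag{20}$$

We next bound the covering numbers of the classes $\{f_u\}$ and $\{-\bar v_u\}$. A class of $[-1,1]$-valued functions of pseudo-dimension at most $d$ has an $L_1(Q)$ $\epsilon$-cover of size at most $e(d+1)(4e/\epsilon)^d$, for every probability measure $Q$ (Haussler, 1995). This applies to the functions $z\mapsto\tanh(u^\top z/4)$.

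On $2n$ fixed episodes, each $b_h$ and $v_h$ is the integral of such a function, or of its square, against a probability measure that does not depend on $u$. Let $Q$ be the average of these $4nH$ measures, and take $\epsilon=1/(8n^2H)$. This gives $(1/n)$-covers of both classes with $\log\mathcal M\le Cd\log(2N)$.

Apply Lemma 3 to both classes with $\delta'=\delta/(3T)$, and choose $C_1$ so that its error term is at most $r$. For all $\theta\in\Theta$,

$$\sum_i\Psi_i(\theta,\theta^\star)\le r-2^{-17}\sum_iW^i(\theta),\qquad n\,\mathbb E\bar v_u\le2\sum_i\bar v_u^i+2r.$$

The first inequality shows that $\theta^\star\in\widehat{\mathcal C}$. If $\theta\in\widehat{\mathcal C}$, its left side is at least $-r$, because $\Psi_i$ is antisymmetric. Since $\bar v_u\le8W(\theta)$, every $\theta\in\widehat{\mathcal C}$ satisfies

$$\sum_iW^i(\theta)\le r':=2^{18}r,\qquad\mathbb E\bar v_u\le Cr/n.\tag{21}$$

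**Step 3: Widths** Form $k=\lceil\log_2(3T/\delta)\rceil$ disjoint blocks of $n_0=\lfloor n/k\rfloor$ episodes. For one block, let $U$ be the set of $\theta$ with $\sum_iW^i(\theta)\le r'$ on that block. By (21), $\widehat{\mathcal C}\subseteq U$. With the expectation taken over a fresh episode, define

$$Y=\mathbb E^\mu_\star\min\Big\{1,\sum_h\sup_{\theta\in U}D_{x_h}(\theta^\star,\theta)\Big\}.$$

To bound the mean of $Y$, add the fresh episode to the block. Let $U^+\supseteq U$ be the set of $\theta$ whose sum over these $n_0+1$ episodes is at most $r'+1$. This set is a symmetric function of the episodes. Give each transition the weight $\sup_{\theta\in U^+}D_x(\theta^\star,\theta)$.

In each episode, keep the shortest initial segment of weight at least $1$, or the whole episode if there is none. Each kept segment has weight at most $2$. So for every $\theta\in U^+$, the sum of $D_x(\theta^\star,\theta)$ over all kept transitions is at most $r''=2(r'+1)$.

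Fix $t\in[1/N,1]$, and consider the kept transitions of weight above $t$, each with a witness in $U^+$. Select each independently with probability $t/(2r'')$. By Markov's inequality, the witness of a selected transition has total distance at most $t$ on the other selected transitions with probability at least $1/2$. The selected transitions with this property form a star at level $t$. So at most $4\mathfrak sr''/t$ kept transitions have weight above $t$.

Integrating over $t$, the total kept weight is at most $2+4\mathfrak sr''\log N$. By exchangeability,

$$\mathbb EY\le\frac{2+4\mathfrak sr''\log N}{n_0+1}.$$

The blocks are independent, so some block has $Y\le2\mathbb EY$ with probability at least $1-\delta/(3T)$. The triangle inequality gives $w_{\widehat{\mathcal C}}(x)\le4\sup_{\theta\in U}D_x(\theta^\star,\theta)$. Hence

$$\epsilon_1:=\mathbb E^\mu_\star\min\Big\{1,\sum_hw_{\widehat{\mathcal C}}(x_h)\Big\}\le\frac{Cd(1+\mathfrak s)\iota^3}n.\tag{22}$$

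**Step 4: Likelihood Ratios** Condition on data for which the events above hold, and draw a fresh episode. Let $\zeta_1$ be the first $h$ at which $|L_h(\theta)-L_h(\theta^\star)|>\eta/2$ for some $\theta\in\widehat{\mathcal C}$. Then

$$\mathbb P(\zeta_{\widehat{\mathcal C}}\le H)\le\mathbb P(\zeta_1\le H)+\epsilon_1.$$

Given the episode, draw independent states $s_h''\sim P_\star(\cdot|x_h)$. Put $z_h=\xi(x_h,s_{h+1})-\xi(x_h,s_h'')$ and $X=\sum_{h\le\zeta_1\wedge H}z_h$.

Suppose that $\zeta_1\le H$, with witness $\theta=\theta^\star+u$. Then $u^\top X=L_{\zeta_1}(\theta)-L_{\zeta_1}(\theta^\star)-\ell''$. Given the episode, $\ell''$ is the log-likelihood ratio of two product measures whose squared Hellinger distance is at most $\min\{1,\sum_hw_{\widehat{\mathcal C}}(x_h)\}$. By (2) and Markov's inequality, the conditional probability that $|\ell''|>\eta/4$ is at most $C$ times this quantity. So

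$$\mathbb P(\zeta_1\le H)\le\mathbb P\Big(\sup_{u\in\widehat{\mathcal C}-\theta^\star}|u^\top X|>\eta/4\Big)+C\epsilon_1.\tag{23}$$

Now fix $u\in\widehat{\mathcal C}-\theta^\star$. Put $y_h=u^\top z_h$ and $\chi_h=1\{h\le\zeta_1,\ \sum_{j\le h}v_j\le1\}$. The $\chi_h$ are predictable and the $y_h$ are conditionally symmetric. Unless $\sum_hv_h>1$ or some $\chi_h|y_h|>1$, the variable $u^\top X$ equals the martingale sum $\sum_h\chi_hy_h1\{|y_h|\le1\}$. Since $\min\{1,y^2\}\le17\tanh^2(y/4)$, (21) gives

$$\mathbb E\min\{1,(u^\top X)^2\}\le\mathbb P\Big(\sum_hv_h>1\Big)+\mathbb E\sum_h\chi_h\min\{1,y_h^2\}\le18\,\mathbb E\bar v_u\le Cr/n.$$

By Lemma 4, the probability on the right of (23) is at most $Cdr/n$. Together with (22), this proves the theorem. ∎

## B PROOF OF THEOREM 3

In each construction an episode contains at most one informative transition. Its outcome is stored in the state together with the action, and determines the reward for all remaining steps.

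**(i)** This is a hypercube argument of the kind used for linear bandits (Dani et al., 2008). An action $a\in\{\pm1\}^d$ produces $y\sim\mathcal N(\theta^\top a,1)$, and the reward is $1\{y>0\}$. By Corollary 1, $\mathfrak s\le2d$. Let $\theta$ be uniform on $\{\pm\epsilon\}^d$ with $\epsilon=1/(2\sqrt T)$, so that $|\theta^\top a|\le1/2$.

Flipping one coordinate of $\theta$ changes the law of the whole history by a KL divergence of at most $1/2$. By Pinsker's inequality, each coordinate of each action has the wrong sign with probability at least $1/4$. The normal density exceeds $1/3$ on $[-1/2,1/2]$, so each wrong sign costs at least $2\epsilon(H-1)/3$. The expected regret is therefore at least $(H-1)d\sqrt T/12$.

**(ii)** The first $\lfloor H/2\rfloor$ actions spell a number $a\in\{1,\dots,n_0\}$, where $n_0=|\mathcal A|^{\lfloor H/2\rfloor}$ and $\log n_0\ge\Lambda/6$. The last of these actions produces an exponential variable $y$ with rate $a^2-2a\theta_1+\theta_2$, and the reward is $1\{y>3\}$. Take $\Theta=\{\theta_2>\theta_1^2\}$. The family is log-concave, so $\mathfrak s\le C$.

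Let $\theta=(j,\,j^2+0.1)$ with $j$ uniform on $\{1,\dots,n_0\}$. The rate is then $(a-j)^2+0.1$, so any $a\ne j$ loses at least $(e^{-0.3}-e^{-3.3})H/2\ge H/4$.

Every possible rate lies in $[0.1\cdot2^i,\,0.1\cdot2^{i+1}]$ for one of at most $C\Lambda$ values of $i$. So the law of $y$ has KL divergence at most $\log(C\Lambda)+\log2$ from the uniform mixture of the exponential laws with rates $0.1\cdot2^i$. Each episode therefore reveals at most $C\log\Lambda$ nats about $j$.

For large $\Lambda$, Fano's inequality shows that $a\ne j$ with probability at least $1/2$ in each of the first $c\Lambda/\log\Lambda$ episodes. For bounded $\Lambda$, the first episode alone gives the claim.

**(iii)** We hide one good action, as Dong et al. (2019) do for logistic bandits. Consider the matrix with entries $D_{x_j}(\theta_0,\theta_i)$. Select each index with probability $p=10^{-3}$. The expected sum of the selected off-diagonal entries is at most $p^2kt$. Delete every index whose off-diagonal row or column sum exceeds $t/100$. In expectation at least $pk-200p^2k$ indices remain, so some outcome leaves $k'\ge k/2000$ of them. These are the actions, and we may assume $k'\ge64$.

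Action $j$ first tosses a known coin with success probability $t/D_{x_j}(\theta_0,\theta_j)$. On success, the second step draws from $P_\theta(\cdot|x_j)$. Let $t_{ij}$ be the squared Hellinger distance between the outcome laws of action $j$ under $\theta_0$ and $\theta_i$. Then $t_{ii}=t$, and the off-diagonal row and column sums are at most $t/100$.

Let $\ell_j$ be the log-likelihood ratio of $\theta_j$ to $\theta_0$ for the outcome of action $j$. Put $f_j=\tanh(\ell_j/4)$, and let the reward be $\frac12+\frac14(f_j-\mathbb E_0f_j)$. By (2),

$$\mathbb E_jf_j-\mathbb E_0f_j=2t,\qquad\mathbb E_0f_j^2\le2t,\qquad\mathbb E_if_j^2\le8t.$$

For $i\ne j$, the Cauchy–Schwarz inequality gives $|\mathbb E_if_j-\mathbb E_0f_j|\le4\sqrt{t\,t_{ij}}+2t_{ij}\le t/2$. So under $\theta_i$ we have $\sigma^2\le H^2t$, and every action other than $i$ loses at least $(H-2)t/3$.

Take $T=\lfloor k'/(64t)\rfloor$, and let $n_j$ count the plays of action $j$. Averaging over $i$, some $i$ satisfies

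$$\mathbb E_0\sum_jn_jt_{ij}\le1.01\,tT/k'\le1/60.$$

In particular $\mathbb P_0(n_i>T/2)\le1/4$. Let $\mathcal L_m$ be the likelihood ratio of $\theta_i$ to $\theta_0$ after $m$ episodes, stopped when it first leaves $[1/4,4]$. Telescoping $\mathbb E_0\sqrt{\mathcal L_m}$ gives

$$\mathbb E_0\big(\sqrt{\mathcal L_T}-1\big)^2=2\big(1-\mathbb E_0\sqrt{\mathcal L_T}\big)\le4\,\mathbb E_0\sum_jn_jt_{ij}\le1/15.$$

So the ratio leaves $[1/4,4]$ with $\mathbb P_0$-probability at most $4/15$. Therefore $\mathbb P_i(n_i\le T/2)\ge\frac14(\frac34-\frac4{15})>\frac1{10}$, and the expected regret under $\theta_i$ is at least $cHtT\ge cHk$.

**(iv)** Let $\theta=\sum_{t\le T}\epsilon_t100^{-t}$, where the $\epsilon_t$ are independent uniform bits. Episode $t$ starts in state $t$. The agent chooses a bit, and then observes $y\sim\mathcal N(10\cdot100^t\theta,1)$. The reward is $1$ if its bit equals the parity of the integer nearest to $y/10$, and $0$ otherwise. By Corollary 1, $\mathfrak s\le2$.

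The number $100^t\theta$ is an even integer, plus $\epsilon_t$, plus a remainder in $[0,1/99]$. So the parity equals $\epsilon_t$ with probability above $0.99$. Flipping $\epsilon_t$ changes the law of the earlier observations by a KL divergence of at most $\frac12\sum_{j\ge1}(10\cdot100^{-j})^2<0.006$. The agent therefore chooses the wrong bit with probability at least $0.47$ in every episode, and each such error costs at least $0.98(H-1)$. ∎
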